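\documentclass[review]{elsarticle}

\usepackage{amssymb,amsmath,mathrsfs}
\usepackage{amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Type II success runs separated by a gap, counted forwards and backwards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the Type II success runs of order $k$, separated by a gap $g\ge2$, in $n$ independent Bernoulli trials with success parameter $p$.
We then count them again in the same trials read backwards.
Contrary to a statement in the literature, the two counts can differ, by a factor of at most two.
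For fixed $(k,g,p)$ they agree with probability of order $n^{-1/2}$.
Our main result is an exact formula for their limiting correlation $\rho$, in terms of two determinants whose order does not depend on $g$.
For fixed $(k,p)$, the counts become independent when $g$ and $n/g$ tend to infinity.
For fixed $p$, the ratio $(1-\rho)/\rho$ has order $p^k+gp^{2k}$, uniformly in $k$ and $g$.
We also derive, for fixed $(k,g,p)$, the limiting proportion of runs counted in both directions
and the asymptotic joint distribution of the two longest runs.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
Consider $n$ independent Bernoulli trials, each a success ($S$) with probability $p\in(0,1)$ and a failure ($F$) with probability $q=1-p$.
The number of maximal strings of at least $k$ successes has the Type II binomial distribution of order $k$.
See Balakrishnan and Koutras \cite{BK} for the general theory and Muselli \cite{Muselli} for explicit formulas.
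This number does not depend on the direction in which the trials are read.

Gaps between runs, which model for example the time taken by a repair, were considered by Han and Aki \cite{HanAki}.
Dilworth and Mane \cite{DM} treated Type II runs with a gap $g$, and derived the distributions of the number of runs and of the longest run.
They observed that for $g>1$, reversing the trials can change the runs and the length of the longest one (\cite{DM}, Example 4.2).
They also stated that reversal preserves the number of runs (\cite{DM}, Corollary 4.4).
We shall see that this statement is incorrect, which raises a question: how much does the forward reading tell us about the backward reading?
Our main results are an exact formula for the limiting correlation of the two counts (Theorem \ref{thm:exact}),
their asymptotic independence for fixed $(k,p)$ when $g$ and $n/g$ are large (Theorem \ref{thm:indep}),
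and, for fixed $p$, the location of the transition from full correlation to none at $g\asymp p^{-2k}$ (Corollary \ref{cor:cross}).

The closest earlier work known to us is of two kinds.
Heuberger, Kropf and Wagner \cite{HKW} and Kropf \cite{Kropf} proved joint central limit theorems for finite state machines and Markov chains.
The normal limit in Sec.~\ref{sec:joint} is an instance of that theory.
Their covariance formulas involve the whole state space, which grows here like $g^2$, and do not display the dependence on $g$ or $k$.
Cox and Isham \cite{CoxIsham} computed the covariance of two counters with dead time, fed by Poisson streams with a common component.
Our problem also concerns two counters with dead time, but one responds to the ends of the strings of successes and the other to their beginnings.

We now fix the terminology.
A \emph{string} is a maximal block of consecutive successes, and it is \emph{long} if its length is at least $k$.
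The first success run is the first long string.
If a success run ends at trial $e$, we discard trials $1,\dots,e+g$, and the next success run is the first long string of the remaining sequence.
Thus a success run may be only the final part of a string.
Let $N_n$ be the number of success runs and $L_n$ the greatest length of one ($L_n=0$ if there are none).
Let $N_n^*$ and $L_n^*$ be the same quantities for the reversed sequence.
We assume $g\ge2$ throughout, and put
\begin{equation}
h=g-1\,,\quad m=k+g\,,\quad a=qp^k\,,\quad \mu=h+\frac1a\,,\quad v=\frac{1-(2k+1)a}{a^2}\,.
\end{equation}

\begin{lemma}\label{lem:greedy}
$N_n$ is the greatest number of long strings whose last trials are pairwise at least $m$ apart.
$N_n^*$ is the greatest number of long strings whose first trials are pairwise at least $m$ apart.
Both maxima are attained by choosing the strings greedily from left to right.
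\end{lemma}
\begin{proof}
After a run ending at trial $e$, a long string ending at trial $e'$ supplies a run exactly when $e'-k+1>e+g$, i.e.~$e'\ge e+m$.
Hence the runs correspond to the greedy choice of last trials.
In any finite set of integers, the greedy $m$-separated subset is a largest one,
since by induction its $l$th element is at most the $l$th element of any other.
This proves the assertion for $N_n$, which is essentially Proposition 4.3 of \cite{DM}.
Reversal exchanges first and last trials.
\end{proof}

\begin{proposition}\label{prop:two}
Fix $k\ge1$ and $g\ge2$. A pair of nonnegative integers occurs as $(N_n,N_n^*)$, for some $n$ and some sequence,
if and only if neither exceeds twice the other.
\end{proposition}
\begin{proof}
Let the strings which supply the forward runs have first trials $b_l$ and last trials $e_l$.
Then $b_{l+2}>e_{l+1}\ge b_l+m$. Keeping every other string gives $N_n^*\ge N_n/2$, and the other inequality follows by symmetry.
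Conversely, the words
\begin{equation}\label{eq:word}
S^kF^{g-1}S^{k+1}F^g \qquad\text{and}\qquad S^kF^g
\end{equation}
give the pairs $(2,1)$ and $(1,1)$, and the pairs add when such words are concatenated.
Concatenations and their reversals give all the required pairs.
\end{proof}

\begin{remark}
For $k=1$ and $g=2$, the sequence $SFSS$ has two runs (trials $1$ and $4$), whereas $SSFS$ has one.
Corollary 4.4 of \cite{DM} is not used elsewhere in that paper, so its failure does not affect the other results there.
\end{remark}

The remaining sections are arranged in the following order.
Sec.~\ref{sec:joint} realizes both counts on one Markov chain.
Sec.~\ref{sec:corr1} reduces their correlation to the periods in which neither count is in a gap, and Sec.~\ref{sec:corr2} derives the exact formula.
Secs.~\ref{sec:gap} and \ref{sec:order} treat large $g$ and large $k$, respectively.
Sec.~\ref{sec:longest} compares the runs themselves, including the longest ones.
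Sec.~\ref{sec:conc} is a summary.

\section{Joint distribution of the two counts}\label{sec:joint}
We employ Markov chain embedding (Fu and Koutras \cite{FuKoutras}) and martingales of the kind used for patterns by Li \cite{Li}.
By Lemma \ref{lem:greedy}, both counts can be found in a single pass from left to right.
Counter $A$ waits for the pattern $S^kF$ and counter $B$ waits for $FS^k$.
On finding its pattern, a counter registers a count and ignores the next $h$ trials.
Their states $i$ and $j$ lie in $\{-h,\dots,k\}$ and obey the following rules.
\begin{enumerate}
\item A negative state increases by one, whatever the outcome.
\item If $0\le i<k$, then $S$ sends $i$ to $i+1$ and $F$ sends it to $0$.
If $i=k$, then $S$ leaves it unchanged, and $F$ produces a count and sends it to $-h$.
\item If $j\ge0$, then $F$ sends $j$ to $1$.
The outcome $S$ leaves $j=0$ unchanged and sends $j$ to $j+1$ for $1\le j<k$.
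If $j=k$, then $S$ produces a count and sends it to $-h$.
\end{enumerate}
A counter is \emph{active} when its state is nonnegative, and it \emph{wakes} when it passes from $-1$ to $0$.
Start at $(i_0,j_0)=(0,1)$, as if trial $0$ were a failure, and let $A_t$ and $B_t$ be the totals after $t$ trials. Then
\begin{equation}\label{eq:NAB}
N_n=A_n+\one\{i_n=k\}\,,\qquad N_n^*=B_n\,.
\end{equation}

Let $\Omega$ be the set of pairs $(i,j)$ such that $j\ge1$ implies $i<j$, and $i=j$ implies $i=0$.
The rules preserve $\Omega$, because a failure leaves $i\le0$, a success raises $i$ by at most one, and the counters never count at the same trial.
The word $F^g$ takes every state to $(0,1)$.
Hence the chain has a single recurrent class, which is aperiodic. Denote its stationary distribution by $\Pi$.

Put $u(i)=i$ and $u^*(j)=j$ for nonpositive arguments, and $u(i)=(p^{-i}-1)/q$ and $u^*(j)=p^{1-j}/q$ for positive arguments. Define
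\begin{equation}
M_t=\mu A_t+u(i_t)-t\,,\qquad M_t^*=\mu B_t+u^*(j_t)-t\,.
\end{equation}
Let $X_t$ be the indicator of success at trial $t$. Substitution in the rules gives
\[
M_{t+1}-M_t=(X_{t+1}-p)H(i_t)\,,\qquad M^*_{t+1}-M^*_t=(X_{t+1}-p)H^*(j_t)\,,
\]
where $H$ and $H^*$ vanish at negative states and
\begin{equation}
H(l-1)=H^*(l)=\frac{p^{-l}-1}{q}\quad(1\le l\le k)\,,\qquad H(k)=H^*(0)=-\frac1q\,.
\end{equation}
Thus $M$ and $M^*$ are martingales, with increments bounded independently of $g$.
Note that $0\le u^*(j)+h<\mu$, and that $0<u(i)+h+1/q\le\mu$ with equality exactly when $i=k$. Hence eq.~\eqref{eq:NAB} becomes
\begin{equation}\label{eq:floor}
N_n=\left\lfloor\frac{n+h+1/q+M_n}{\mu}\right\rfloor,\qquad N_n^*=\left\lfloor\frac{n+h+M_n^*}{\mu}\right\rfloor.
\end{equation}

Between waking and counting, $A$ visits state $l-1$ on average $p^{l-1-k}$ times ($1\le l\le k$), and state $k$ on average $1/q$ times.
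The same holds for $B$, with states $l$ and $0$ respectively.
So an active period has mean length $1/a$, and each counter counts at rate $1/\mu$.
The mean of the sum of $pqH^2$, or of $pqH^{*2}$, over an active period is
\begin{equation}\label{eq:v0}
v_0+\frac{p}{q^2}=v\,,\qquad\text{where}\quad v_0=\frac1a\sum_{l=1}^k\frac{(1-p^l)^2}{p^l}\,.
\end{equation}
In particular $v>0$. The values $\mu$ and $v$ agree with the increments of the mean and variance of the negative binomial distribution in (\cite{DM}, Sec.~6).

We use the martingale central limit theorem in the following form (\cite{HallHeyde}, Corollary 3.1).
Suppose a sequence of martingales has uniformly bounded initial values and increments,
and their predictable quadratic variations, divided by numbers $r\to\infty$, tend in probability to a constant.
Then their final values divided by $\sqrt r$ are asymptotically centered normal, with that constant as variance.
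Applying this and the ergodic theorem to linear combinations of $M$ and $M^*$, we obtain the following.

\begin{proposition}\label{prop:clt}
Fix $(k,g,p)$. As $n\to\infty$, the vector $n^{-1/2}(N_n-n/\mu,\,N_n^*-n/\mu)$ converges in distribution, and with its second moments, to a centered normal vector.
Both variances equal $\sigma^2=v/\mu^3$, and the correlation is
\begin{equation}\label{eq:rho0}
\rho=\frac{\mu}{v}\sum_{(i,j)\in\Omega}\Pi(i,j)\,pq\,H(i)H^*(j)\,.
\end{equation}
\end{proposition}

\section{Correlation of the two counts I}\label{sec:corr1}
\subsection{Encounters}
An \emph{encounter} is a maximal interval of times at which both counters are active. Only encounters contribute to eq.~\eqref{eq:rho0}.
The first state of an encounter is its \emph{entry}. It belongs to the set $\mathcal E$ of the $2k+1$ states
\[
x_s=(k-s,0)\quad(0\le s\le k)\,,\qquad y_s=(0,k+1-s)\quad(1\le s\le k)\,.
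\]
An encounter ends with a count, and the resulting state is its \emph{exit}.
Put $\omega=(k,-h)$. From $y_k=(0,1)$ the exit is always $\omega$. From $x_s$ or $y_s$ there are two cases.

\textbf{Case I.} The next $s$ trials are successes, which has probability $p^s$. The exit is $(-h,1)$ from $x_s$, and $(s,-h)$ from $y_s$.

\textbf{Case II.} One of the next $s$ trials is a failure. The first failure takes the chain to $(0,1)$, and the exit is $\omega$.

Let $\gamma(\tau)$ be the mean of the sum of $pqH(i_t)H^*(j_t)$ over an encounter with entry $\tau$.
Sum up to the first failure or the exit, and add $(1-p^s)\gamma(y_k)$. For $\tau=y_k$ this gives $\gamma(y_k)=v_0$, and in general
\begin{equation}\label{eq:gamma}
\begin{split}
\gamma(x_s)&=\frac{p}{q^2}-\frac{sp^s}{a}+(1-p^s)v_0\,,\\
\gamma(y_s)&=\frac1q\sum_{l=1}^s(1-p^l)(p^{s-k-l}-1)+(1-p^s)v_0\,.
\end{split}
\end{equation}

\begin{lemma}\label{lem:pos}
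$\gamma(\tau)>0$ for every $\tau\in\mathcal E$.
\end{lemma}
\begin{proof}
Only $x_s$ with $s\ge1$ needs an argument.
We have $a\gamma(x_s)=\sum_{l\ge1}b_l-sp^s$, where $b_l=(1-p^s)(1-p^l)^2p^{-l}$ for $l\le k$ and $b_l=p^l$ for $l>k$.
For each of the $s$ values $k-s<l\le k$, put $\theta=p^l/(1-p^s)$. Then
\[
b_l+b_{l+s}+b_{l+2s}+\dots=\frac{(1-p^l)^2}{\theta}+\theta p^s\,.
\]
This exceeds $p^s$ if $\theta\ge1$.
It also exceeds $p^s$ if $\theta<1$, because $(1-p^l)^2=(1-\theta+\theta p^s)^2\ge4\theta(1-\theta)p^s$.
Now add the $s$ inequalities.
\end{proof}

\subsection{The difference of the counts}
The two counters count alternately, except when one overtakes the other. We record the overtaking by
\[
K_t=A_t-B_t-\one\{i_t<j_t\}\,.
\]

\begin{lemma}\label{lem:K}
$K$ increases by one on the transition $(-1,0)\to(0,0)$, called an up-step.
It decreases by one on the transitions $(i,0)\to(0,1)$ with $0\le i<k$, called down-steps.
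It is unchanged otherwise.
\end{lemma}
\begin{proof}
When $A$ counts, the indicator changes from $0$ to $1$, and when $B$ counts it changes from $1$ to $0$. So $K$ is unchanged at a count.
Consider a transition $(i,j)\to(i',j')$ without a count.

Suppose $i<j$ and $i'\ge j'$. Then $j'\le0$ by the definition of $\Omega$, so $j\le j'\le0$ and $i'=i+1\le j\le j'$.
Equality holds throughout the last chain, whence $j=j'=0$ and $i=-1$.

Suppose $i\ge j$ and $i'<j'$. Then $j\le0$. If $j<0$, then $i'\ge\min(i+1,0)\ge j+1=j'$, a contradiction.
Hence $j=0$, $i'\ge0$ and $j'=1$. The trial is a failure and $0\le i<k$.
\end{proof}

Write $D_t=M_t-M_t^*=\mu K_t+R_t$, where $R_t=R(i_t,j_t)$ and
\[
R(i,j)=u(i)-u^*(j)+\mu\one\{i<j\}\,.
\]
In the manner of Tanaka's formula, we compare $D_t^2$ with a function which is linear in $D_t$ between the changes of $K$:
\[
\Lambda_t=D_t^2+R_t(\mu-R_t)=\mu(2K_t+1)D_t-\mu^2K_t(K_t+1)\,.
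\]
The increment $\Lambda_{t+1}-\Lambda_t$ is the martingale increment $\mu(2K_t+1)(D_{t+1}-D_t)$, plus a correction when $K$ changes.
The correction is $2\mu R(0,0)=0$ at an up-step and $2\mu(\mu-R(0,1))=2\mu/q$ at a down-step.
Let $Z_n$ be the number of down-steps in $n$ trials. Since $\Lambda_0=\mu/q$,
\begin{equation}\label{eq:tanaka}
\E[D_n^2]+\E[R_n(\mu-R_n)]=\frac{\mu}{q}\,\bigl(1+2\,\E[Z_n]\bigr)\,.
\end{equation}
Down-steps occur only in encounters, at most once in each. Their probability, given the entry, is
\begin{equation}\label{eq:d}
d(x_s)=1-p^s\,,\qquad d(y_s)=0\,.
\end{equation}
Let $\nu(\tau)$ be the long-run number, per trial, of encounters with entry $\tau$, and write $\langle f\rangle=\sum_{\tau\in\mathcal E}\nu(\tau)f(\tau)$.

\begin{theorem}\label{thm:kappa}
For all $k\ge1$, $g\ge2$ and $0<p<1$, we have $0<\rho<1$ and
\begin{equation}\label{eq:kappa}
\rho=\frac{v}{v+\kappa\mu}\,,\qquad\text{where}\quad \kappa=\frac{v}{q}\,\frac{\langle d\rangle}{\langle\gamma\rangle}\,.
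\end{equation}
\end{theorem}
\begin{proof}
By eq.~\eqref{eq:rho0}, $\rho v/\mu=\langle\gamma\rangle$.
Since $\E[D_n^2]/n\to2(1-\rho)v/\mu$ and $R$ is bounded, eq.~\eqref{eq:tanaka} gives $(1-\rho)v/\mu=\mu\langle d\rangle/q$.
The word $S^kF^hS$ leads from $(0,1)$ to the entry $x_k=(0,0)$, so $\nu(x_k)>0$.
Hence $\langle d\rangle>0$, and $\langle\gamma\rangle>0$ by Lemma \ref{lem:pos}.
Dividing the two identities gives eq.~\eqref{eq:kappa}.
\end{proof}

\begin{corollary}
For fixed $(k,g,p)$, as $n\to\infty$,
\[
P(N_n=N_n^*)\sim\bigl(4\pi(1-\rho)\sigma^2n\bigr)^{-1/2}\,.
\]
\end{corollary}
\begin{proof}
We use the standard Fourier argument.
In the transition matrix on the recurrent class, multiply each entry by $e^{\mathrm{i}\theta\Delta}$, where $\Delta$ is the increment of $A-B$ on that transition.
By eq.~\eqref{eq:NAB}, the characteristic function of $N_n-N_n^*$ is a weighted row sum of the $n$th power of this matrix, with weights $1$ or $e^{\mathrm{i}\theta}$.
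By Wielandt's theorem, the spectral radius is less than one unless there is a real $c$ such that, on every closed path,
$\theta$ times the total increment equals $c$ times the length, modulo $2\pi$.
The loop $F$ at $(0,1)$ forces $c\equiv0$. The first word in eq.~\eqref{eq:word}, which has increment one, then forces $\theta\equiv0$.
Near $\theta=0$ the leading eigenvalue is simple and analytic, and by Proposition \ref{prop:clt} it equals $\exp(-(1-\rho)\sigma^2\theta^2+O(\theta^3))$.
Integration over $[-\pi,\pi]$ gives the result.
\end{proof}

\section{Correlation of the two counts II}\label{sec:corr2}
We now determine $\nu$ up to a constant factor, which is all that eq.~\eqref{eq:kappa} requires.
The auxiliary equation is
\begin{equation}\label{eq:aux}
z^{-k}+z^{-k+1}+\dots+z^{k}=\frac1a\,.
\end{equation}
The left side is a polynomial of degree $k$ in $(z+1/z)/2$, with $k$ simple zeros in $(-1,1)$.
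Its critical points therefore lie in $(-1,1)$, and on $[-1,1]$ its modulus is at most $2k+1<1/a$.
Hence eq.~\eqref{eq:aux} has $2k$ distinct roots $z_1,\dots,z_{2k}$, none equal to $1$. They do not depend on $g$.

Put $\mathscr P(z)=1-z+az^{k+1}$ and $G=G(z)=az^m/\mathscr P(z)$.
Multiplying eq.~\eqref{eq:aux} by $1-z$ shows that, at a root,
\begin{equation}\label{eq:atroot}
\mathscr P(z)=az^{-k}\,,\qquad G=z^{2k+g}\,,\qquad 1+\frac{(z-1)z^k}{a}=z^{2k+1}\,.
\end{equation}
Define $\phi(i)=z^{-i}$ and $\phi^*(j)=z^j$ for nonpositive arguments, and for positive arguments
\begin{equation}
\phi(i)=1+(1-z)\sum_{l=1}^i(pz)^{-l}\,,\qquad \phi^*(j)=1+\frac{z-1}{q}\Bigl(\frac zp\Bigr)^{j-1}.
\end{equation}
Let $z$ be a root. Then $U_t=z^tG^{-A_t}\phi(i_t)$ and $U_t^*=z^{-t}G^{B_t}\phi^*(j_t)$ are martingales.
This follows by substitution in the rules, using $(1-pz)\phi(k)=(pz)^{-k}\mathscr P(z)$ at $i=k$ and eq.~\eqref{eq:atroot} at $j=k$. Put
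\begin{equation}
\Xi(i,j;z)=\phi(i)\,\phi^*(j)\,G^{\one\{i\ge j\}}\,,\qquad Y_t=\Xi(i_t,j_t;z)-(G-1)K_t\,.
\end{equation}
Observe that $\Xi(i_t,j_t;z)=U_tU_t^*G^{K_t+1}$.
Outside an encounter, one of $U$ and $U^*$ does not change at the next trial, so the increment of $UU^*$ has mean zero.
The only possible change of $K$ there is an up-step. It replaces the value $1$ of $\Xi$ by $G$, and the second term of $Y$ cancels this change.
Hence the increments of $Y$ have conditional mean zero outside encounters.

By Cases I and II, the mean change of $Y$ from an entry to the exit is
\begin{equation}\label{eq:Psi}
\begin{split}
\Psi_z(x_s)&=p^sz^{g-1}\phi^*(1)+(1-p^s)\bigl[z^{2k+1}\phi(k)+z^{2k+g}-1\bigr]-z^{2k+g}\phi(k-s)\,,\\
\Psi_z(y_s)&=z^{2k+1}\bigl[p^s\phi(s)+(1-p^s)\phi(k)\bigr]-\phi^*(k+1-s)\,.
\end{split}
\end{equation}
The counters have equal rates, so $\E[Y_n]/n\to0$. Therefore
\begin{equation}\label{eq:orth}
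\langle\Psi_{z_l}\rangle=0\qquad(1\le l\le2k)\,.
\end{equation}

\begin{lemma}\label{lem:rank}
The functions $\Psi_{z_1},\dots,\Psi_{z_{2k}}$ on $\mathcal E$ are linearly independent.
\end{lemma}
\begin{proof}
Suppose $\sum_lc_l\Psi_{z_l}=0$, and put $c=\sum_lc_l(G(z_l)-1)/\mu$. The terms in $K_t$ cancel in
\[
\sum_lc_lY_t(z_l)+cD_t=f(i_t,j_t)\,,\qquad f=\sum_lc_l\,\Xi(\,\cdot\,;z_l)+cR\,.
\]
Let $\Omega'=\{(i,j)\in\Omega:\min(i,j)\le0\}$.
Consider the chain on $\Omega'$ which jumps from each state of $\mathcal E$ directly to the exit, and otherwise moves as before.
The function $f$ is harmonic for this finite chain, and $\omega$ is accessible from every state.
Hence $f$ equals a constant $c_0$ on $\Omega'$.

Regard $\Xi$ as a rational function of $z$. Since $G(1)=1$ and $G'(1)=\mu$, its value at $z=1$ is $1$ and its derivative there is $\mu-R(i,j)$.
Thus the linear functional
\[
\mathcal L(\psi)=\sum_lc_l\psi(z_l)-c\,\psi'(1)+(c\mu-c_0)\psi(1)
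\]
annihilates $\Xi(i,j;\cdot)$ for every $(i,j)\in\Omega'$.

First take the states $(i,0)$ with $i<0$, then $(0,1)$, then $(-h,j)$ with $j\ge1$. They show that $\mathcal L$ annihilates $1,z,\dots,z^{h+k}$.
Next take $(0,j)$ with $j\le0$, and $(i,-h)$ with $i\ge1$. They show that $\mathcal L$ annihilates $z^{-l}G(z)$ for $0\le l\le m-1$.
Here we may replace $G(z)$ by $1/G(1/z)=z^m\mathscr P(1/z)/a$, which has the same values at the roots and at $1$, and the same derivative at $1$.
So $\mathcal L$ annihilates $z^s-z^{s-1}+az^{s-k-1}$ for $1\le s\le k$.

Since $h\ge1$, it follows that $\mathcal L$ annihilates $z^{-k},\dots,z^{k+1}$.
Applying it to $z^{-k}(z-1)^2\prod_{l'\ne l}(z-z_{l'})$ gives $c_l=0$.
\end{proof}

Regard functions on $\mathcal E$ as columns of length $2k+1$.
By eq.~\eqref{eq:orth} and Lemma \ref{lem:rank}, the nonzero linear forms $\langle f\rangle$ and $\det[f,\Psi_{z_1},\dots,\Psi_{z_{2k}}]$ have the same kernel, so they are proportional.
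We have arrived at the exact formula.

\begin{theorem}\label{thm:exact}
For all $k\ge1$, $g\ge2$ and $0<p<1$, the limiting correlation of $N_n$ and $N_n^*$ is given by
\begin{equation}
\frac{1-\rho}{\rho}=\frac{\mu}{q}\,\frac{\det[\,d,\Psi_{z_1},\dots,\Psi_{z_{2k}}]}{\det[\,\gamma,\Psi_{z_1},\dots,\Psi_{z_{2k}}]}\,,
\end{equation}
where the $z_l$ are the roots of eq.~\eqref{eq:aux} and the columns are given by eqs.~\eqref{eq:gamma}, \eqref{eq:d} and \eqref{eq:Psi}.
\end{theorem}

The gap enters the determinants only through the powers $z_l^g$. For $k=1$ the formula reduces to the following.

\begin{corollary}
Let $k=1$, and let $z\in(0,1)$ satisfy $z+1+1/z=1/(pq)$. Then $\rho=\Gamma/(\Gamma+\mu)$, where
\begin{equation}\label{eq:k1}
\Gamma=\frac{(1-z^{g+1})\,\bigl[1-2z-z^3+z^{g+1}(1+2z^2-z^3)\bigr]}{z^3(1-z)(1-z^{2g-2})}-1\,.
\end{equation}
For $p=1/2$ we have $\mu=g+3$ and $\Gamma=2+\sqrt5\,\coth\bigl((g-1)\ln\frac{1+\sqrt5}{2}\bigr)$.
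\end{corollary}
\begin{proof}
Put $w=z^{g+1}$. With the aid of eq.~\eqref{eq:atroot}, eq.~\eqref{eq:Psi} becomes
\begin{gather*}
\Psi_z(y_1)=\frac{(1-z)^2(p-z)}{p^2z}\,,\qquad \Psi_z(x_0)=-\frac{w(1-z)^2(1-qz)}{q^2z}\,,\\
\Psi_z(x_1)=p\Psi_z(x_0)+q\Psi_z(y_1)-(1-z)(1-w)\,.
\end{gather*}
Rescale $\nu$ so that $\nu(x_1)=1$, and put $\alpha=(\nu(y_1)+q)/p^2$ and $\beta=(\nu(x_0)+p)/q^2$.
Then $\langle d\rangle=q$, so $\rho=\Gamma/(\Gamma+\mu)$ with $\Gamma=\langle\gamma\rangle=q\alpha+p\beta-1$.
Eq.~\eqref{eq:orth}, at $z$ and at $1/z$, reads
\[
(p-z)\alpha-w(1-qz)\beta=(q-z)\beta-w(1-pz)\alpha=\frac{z(1-w)}{1-z}\,.
\]
This system has determinant $a(z^4-w^2)/z$. Solving it and substituting $a=pq=z/(1+z+z^2)$ gives eq.~\eqref{eq:k1}.
For $p=1/2$, use $z=(3-\sqrt5)/2$.
\end{proof}

\begin{remark}
For $k=1$, $p=1/2$ and $g=2,3,4,5$, we obtain $\rho=\frac{7}{12},\frac{5}{11},\frac{9}{23},\frac{13}{37}$.
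The first value can be checked directly.
For $g=2$, the distribution $15\,\Pi$ gives weight $4$ to each of $(0,1)$ and $(1,0)$, weight $2$ to each of $(1,-1)$ and $(-1,1)$, and weight $1$ to each of $(0,0)$, $(0,-1)$ and $(-1,0)$.
Then eq.~\eqref{eq:rho0} gives $\rho=\frac54\cdot\frac{4+4-1}{15}=\frac7{12}$.
\end{remark}

\section{Long gaps}\label{sec:gap}
In this section $k$ and $p$ are fixed.
The entries of successive encounters form a Markov chain on $\mathcal E$. Denote its transition matrix by $Q_h$.
After normalization, $\nu$ is a stationary distribution of $Q_h$.

\begin{lemma}\label{lem:Q}
Put $\varepsilon=q(pq)^k$. If $h\ge k$, then $Q_h(\tau,x_k)\ge\varepsilon$ for all $\tau$.
As $h\to\infty$, $Q_h$ converges to a stochastic matrix $Q_\infty$.
\end{lemma}
\begin{proof}
Number the trials from the exit of an encounter.
If the entry was not $x_0$, the exit is $\omega$ with probability at least $q$.
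A failure at trial $1$ and a success at trial $h+1$ then make the next entry $x_k=(0,0)$.
If the entry was $x_0$, the exit is $(-h,1)$.
Successes at trials $1,\dots,k$ and failures at trials $h+1,\dots,h+k$ then have the same effect. This proves the inequality.

Call the counter which counted at the exit the leader, and suppose the other counts $\lambda_1\ge1$ trials later.
If $\lambda_1\le h$, no encounter occurs before the leader wakes, and the other counter wakes $\lambda_1$ trials after it.
Let $W_1$ and $W_1'$ be the lengths of their next active periods.
If $W_1>\lambda_1$, an encounter begins, with entry determined by the leader's state $\lambda_1$ trials after waking.
Otherwise the leader counts again, and the other counter follows after $\lambda_2=\lambda_1-W_1+W_1'\ge1$ trials.
This description repeats as long as $\lambda_l\le h$.

Until the next encounter, the active periods use disjoint trials. They may therefore be generated independently, in a way which does not depend on $h$.
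Define $Q_\infty$ by the same procedure without the restriction $\lambda_l\le h$.
The random walk with steps $W_l'-W_l$ is nondegenerate and has mean zero, so it is almost surely unbounded below.
Since $\lambda_l\ge1$ until the procedure stops, it stops almost surely.
The elements of $Q_h$ and $Q_\infty$ differ by at most the probability that some $\lambda_l$ exceeds $h$ by then, and this tends to zero.
\end{proof}

\begin{theorem}\label{thm:indep}
Fix $k\ge1$ and $0<p<1$.
\begin{enumerate}
\item[(i)] As $g\to\infty$, $\kappa$ tends to a limit $\kappa_\infty\in(0,\infty)$, and hence $\rho\sim v/(\kappa_\infty g)$.
\item[(ii)] If $g\to\infty$ and $n/g\to\infty$, at any relative rate, then
\[
\sup_{x,y\in\mathbb Z}\bigl|P(N_n\ge x,\,N_n^*\ge y)-P(N_n\ge x)P(N_n^*\ge y)\bigr|\to0\,.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma \ref{lem:Q}, $Q_\infty$ has a unique stationary distribution, with mass at least $\varepsilon$ at $x_k$.
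Every limit point of the normalized $\nu$ is stationary for $Q_\infty$, so the normalized $\nu$ converges.
The functions $\gamma$ and $d$ do not depend on $g$, while $\gamma>0$ and $d(x_k)>0$. Now use eq.~\eqref{eq:kappa}.

(ii) Put $r=n/\mu$, so $r\to\infty$.
Apart from the first, the active periods of either counter are independent and identically distributed, with a law which does not depend on $g$.
By the law of large numbers, $A_n/r$ and $B_n/r$ tend to $1$ in probability.
By eq.~\eqref{eq:v0}, the predictable quadratic variations of $M$ and $M^*$ at time $n$, divided by $r$, then tend to $v$ in probability.
Each counter begins at most $n/m+2=O(r)$ active periods, so $\E[D_n^2]=O(r)$.

It remains to bound the covariation. We have $R_n(\mu-R_n)\le\mu|D_n|$.
Indeed, the left side is negative unless $0\le R_n\le\mu$, and in that case $\min(R_n,\mu-R_n)$ is the distance from $D_n$ to $\mu\mathbb Z$.
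Hence eq.~\eqref{eq:tanaka} gives
\[
\E[Z_n]\le\frac q2\Bigl(\frac{\E[D_n^2]}{\mu}+\E|D_n|\Bigr)=O\Bigl(\frac r\mu+\sqrt r\Bigr)=o(r)\,.
\]
Let $C_n$ be the number of encounters which begin before time $n$.
Given the past at the start of an encounter, the following encounter contains a down-step with probability at least $\varepsilon q$.
So $\varepsilon q\,\E[C_n]\le\E[Z_n]+2$.
The mean duration of an encounter, given its entry, is finite and independent of $g$.
Thus the expected time spent in encounters is $o(r)$, and so is the expected modulus of the predictable covariation of $M$ and $M^*$.

By the martingale central limit theorem, $(M_n,M_n^*)/\sqrt{vr}$ converges to a pair of independent standard normal variables.
The convergence is uniform over quadrants, because the limit is continuous.
By eq.~\eqref{eq:floor}, the event $\{N_n\ge x,\,N_n^*\ge y\}$ is such a quadrant.
\end{proof}

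\begin{remark}
Suppose in addition that $vn/\mu^3\to b^2\in(0,\infty)$ and that the fractional part of $n/\mu$ tends to $\alpha$.
Then eq.~\eqref{eq:floor} shows that $N_n-N_n^*$ converges in distribution to $\lfloor\alpha+b\zeta\rfloor-\lfloor\alpha+b\zeta^*\rfloor$,
where $\zeta$ and $\zeta^*$ are independent standard normal variables.
\end{remark}

\section{Runs of large order}\label{sec:order}
We next ask how long the gap must be, in terms of $k$, for the correlation to be lost.
In this section $p$ is fixed, and the implied constants depend only on $p$.

\begin{theorem}\label{thm:order}
As $k\to\infty$, uniformly in $g\ge2$,
\begin{equation}
\kappa=\frac{p\,(1-p^{2g-2})}{1-p^2}+O(p^k)\,.
\end{equation}
\end{theorem}
\begin{proof}
We compare both $\langle\gamma\rangle$ and $\langle d\rangle$ with $\Pi(\omega)$.
Let $b(\tau)$ be the probability that an encounter with entry $\tau$ has exit $\omega$.
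The only predecessor of $\omega$ in $\Omega$ is $(k-1,k)$, so every visit to $\omega$ is an exit, and $\Pi(\omega)=\langle b\rangle$.

\textbf{Step 1.} We show that $\langle1\rangle=O(\Pi(\omega))$.
Since $b(\tau)\ge q$ for $\tau\ne x_0$, the entries other than $x_0$ have total rate at most $\Pi(\omega)/q$.
At an entry $x_0=(k,0)$, counter $B$ has just woken. Looking back over its $h$ inactive steps gives
\begin{equation}\label{eq:x0}
\nu(x_0)=p^h\,\Pi(\omega)+\sum_{l=1}^hp^l\,\Pi(k-1,-l)\,.
\end{equation}
From $(k-1,-l)$, a failure followed by $l-1$ trials without $k$ consecutive successes produces an entry other than $x_0$, after exactly $l$ trials.
Decreasing events of independent trials are positively correlated (Harris \cite{Harris}), so this has probability at least $q(1-p^k)^{l-1}$.
For large $k$ we have $1-p^k\ge\sqrt p$, whence
\[
\Pi(k-1,-l)\le q^{-2}p^{-(l-1)/2}\,\Pi(\omega)\,.
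\]
Substitution in eq.~\eqref{eq:x0} proves the claim.

\textbf{Step 2.} By eq.~\eqref{eq:gamma}, $\gamma=v_0b+O(p^{-k})$ uniformly on $\mathcal E$. Also $v=v_0+O(1)\sim q^{-2}p^{-2k}$. With Step 1, this gives
\begin{equation}\label{eq:step2}
\langle\gamma\rangle=v\,\Pi(\omega)\,\bigl(1+O(p^k)\bigr)\,.
\end{equation}

\textbf{Step 3.} Up-steps and down-steps have the same rate, since $K_n/n\to0$.
Hence $\langle d\rangle/\Pi(\omega)$ is the mean number of up-steps between successive visits to $\omega$.
Start at $\omega$ at time $0$, and let the first failure occur at trial $e$.
Then $B$ wakes at time $h$ and $A$ wakes at time $T=e+h$. Recall that an up-step can occur only when $A$ wakes.

Let $\mathcal U$ be the event that trials $h+1,\dots,T$ are all successes. It requires $e\le h$, and
\[
P(\mathcal U)=\sum_{e=1}^hqp^{e-1}p^e=\frac{p(1-p^{2h})}{1+p}\,.
\]
Let $\mathcal B$ be the event that $k$ consecutive successes begin at some trial $t$ with $\max(h,e)<t\le T+1$.
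There are at most $e+1$ such $t$, so $P(\mathcal B)\le(1+1/q)p^k$.

Outside $\mathcal B$, the first failure after time $T$ comes within $k$ trials, and $B$ does not count before it.
That failure takes the chain to $(0,1)$, from which it reaches $\omega$ without an up-step.
There is an up-step at time $T$ exactly when $B$ is still in state $0$. So outside $\mathcal B$ the number of up-steps is the indicator of $\mathcal U$.

The event $\mathcal B$ is decided at the stopping time $T+k$, by which at most one up-step has occurred.
Each later up-step is followed, with probability $q$, by a failure and thus by a return to $\omega$ with no further up-step.
So the mean number of up-steps, given $\mathcal B$, is at most $1+1/q$.
Therefore $\langle d\rangle/\Pi(\omega)=P(\mathcal U)+O(p^k)$. Combine this with eqs.~\eqref{eq:step2} and \eqref{eq:kappa}.
\end{proof}

\begin{corollary}\label{cor:cross}
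Fix $p$. There are positive constants $c_1$ and $c_2$ such that, for all $k\ge1$ and $g\ge2$,
\begin{equation}
c_1\,(p^k+gp^{2k})\le\frac{1-\rho}{\rho}\le c_2\,(p^k+gp^{2k})\,.
\end{equation}
If $k\to\infty$ and $gp^{2k}\to x\in[0,\infty]$, then
\begin{equation}
\rho\to\frac{1+p}{1+p+pqx}\,.
\end{equation}
\end{corollary}
\begin{proof}
The quantity $\kappa$ is bounded above and away from zero.
This follows from Theorem \ref{thm:order} for all large $k$, and from Theorems \ref{thm:kappa} and \ref{thm:indep}(i) for each of the finitely many other values.
Now $(1-\rho)/\rho=\kappa\mu/v$, where $v>0$ and $vp^{2k}\to q^{-2}$. This gives the bounds, and the limit when $x=0$.
If $x>0$, then $g\to\infty$, so $\kappa\to p/(1-p^2)$ and $\mu/v\to q^2x$.
\end{proof}

\section{Common runs and the longest success runs}\label{sec:longest}
We now compare the runs found by the two readings, for fixed $(k,g,p)$.
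Consider a string of length $\ell$, and let $-\delta$ be the state of $A$ just after the failure which precedes it. Then $0\le\delta\le h$.
The string supplies a forward run if and only if $\ell-\delta\ge k$, and that run has length $\ell-\delta$.
Define $\delta^*$ in the same way for the reversed sequence.

Given the position and length of the string, $\delta$ and $\delta^*$ are independent, because they depend on the trials on opposite sides of it.
Under $\Pi$, counter $A$ is in state $k$ with probability $1/(q\mu)$, and in each negative state with probability $1/\mu$.
Hence, far from the ends of the sequence, $\delta$ and $\delta^*$ have the limiting distribution function
\[
\Phi(l)=\frac{1/a+l-p/q}{\mu}\quad(0\le l<h)\,,\qquad \Phi(l)=1\quad(l\ge h)\,.
\]
The expectations below refer to this law.

Let $\eta$ be geometric with $P(\eta\ge l)=p^l$, and put $\xi_l=(\eta-l-p/q)\one\{\eta\ge l\}$.
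By lack of memory, $\E[\xi_l]=0$ and $\E[\xi_l\xi_{l'}]=p^{1+\max(l,l')}/q^2$. For $0\le r\le h$ we have
\[
\mu\,\Phi(\eta+r)=1/a+r+\xi_0-\xi_{h-r}\,.
\]
Consequently, for every integer $r\ge0$,
\begin{equation}\label{eq:max}
\begin{split}
\E[p^{\delta}]&=\E[\Phi(\eta)]=\frac1{a\mu}\,,\\
\E[p^{\max(\delta,\,r+\delta^*)}]&=p^r\,\E[\Phi(\eta)\Phi(\eta+r)]=\frac{p^r\chi(r)}{a\mu}\,,
\end{split}
\end{equation}
where $\chi(r)=1$ for $r\ge h$ and
\begin{equation}
\chi(r)=\frac{1+ar+p^{2k+1}(1-p^{h-r})}{1+ah}\qquad(0\le r\le h)\,.
\end{equation}

\begin{proposition}
As $n\to\infty$, the expected number of strings which supply a run in both directions, divided by $\E[N_n]$, tends to
\[
\chi(0)=\frac{1+p^{2k+1}(1-p^{g-1})}{1+(g-1)qp^k}\,.
\]
\end{proposition}
\begin{proof}
Far from the ends, the probability that such a string begins at a given trial tends to $q\,\E[p^{k+\max(\delta,\delta^*)}]=\chi(0)/\mu$.
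Sum over the trials and use $\E[N_n]\sim n/\mu$.
\end{proof}

\begin{remark}\label{rem:scales}
Fix $p$, and let $gp^k\to\infty$ while $gp^{2k}\to0$.
Then $\chi(0)\to0$, but $\rho\to1$ by Corollary \ref{cor:cross}.
In this range the two readings share a vanishing proportion of their runs, and yet their totals are almost perfectly correlated.
\end{remark}

\begin{theorem}
Fix $(k,g,p)$. Let $n\to\infty$, and let the integers $s\le t$ depend on $n$ so that $np^s$ is bounded. Then
\begin{equation}\label{eq:LL}
P(L_n<s,\,L_n^*<t)=\exp\Bigl\{-\frac{nq}{1+ah}\,\bigl[p^s+(1-\chi(t-s))\,p^t\bigr]\Bigr\}+o(1)\,.
\end{equation}
\end{theorem}
\begin{proof}
Put $w=\lceil\ln^2n\rceil$.
With probability tending to one, every $w$ consecutive trials contain $F^g$, and no string of length at least $s$ begins within $2w$ trials of either end.
On this event all strings are shorter than $w$, and $\delta$ and $\delta^*$ can be computed from the $w$ trials on either side of the string, starting the counter at $0$.

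For $w<x\le n-2w$, let $I_x$ indicate that a string of length $\ell<w$ begins at trial $x$ and that $\ell\ge\min(s+\delta,\,t+\delta^*)$,
with $\delta$ and $\delta^*$ computed in this local way.
The left side of eq.~\eqref{eq:LL} equals $P(\sum_xI_x=0)+o(1)$, and
\[
\sum_x\E[I_x]=nq\,\E[p^{\min(s+\delta,\,t+\delta^*)}]+o(1)\,.
\]
By eq.~\eqref{eq:max} and the identity $p^{\min(b,c)}=p^b+p^c-p^{\max(b,c)}$, the main term is minus the exponent in eq.~\eqref{eq:LL}.

Each $I_x$ is independent of the family of $I_y$ with $|x-y|>3w$.
Hence the Chen--Stein bound of Arratia, Goldstein and Gordon (\cite{AGG}, Theorem 1) gives
\[
\Bigl|P\Bigl(\sum_xI_x=0\Bigr)-e^{-\sum_x\E[I_x]}\Bigr|\le\sum_{|x-y|\le3w}\E[I_x]\E[I_y]+\sum_{0<|x-y|\le3w}\E[I_xI_y]\,.
\]
Distinct strings are disjoint, so each term on the right is at most $p^{2s}$. The bound is $O(nwp^{2s})=o(1)$.
\end{proof}

The case $s>t$ follows by symmetry.
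Setting $h=0$ in eq.~\eqref{eq:LL} gives $\exp(-nqp^s)$, the classical approximation for the longest run with $g=1$ (see \cite{AGG}).

\section{Conclusion}\label{sec:conc}
For a gap $g\ge2$, the number of Type II success runs depends on the direction in which the trials are read, and the sharp bound on the discrepancy is a factor of two.
For independent identically distributed trials, we obtained the limiting correlation of the two counts for all $(k,g,p)$, with an elementary closed form for $k=1$.
For fixed $(k,p)$, the counts are asymptotically independent when $g$ and $n/g$ are large.
For fixed $p$ and large $k$ there are two scales.
The readings cease to share their runs when $g$ passes the order $p^{-k}$, but their counts remain correlated until $g$ reaches the order $p^{-2k}$.
Finally, for fixed $(k,g,p)$, we derived the asymptotic joint distribution of the two longest runs, whose possible disagreement was noticed in \cite{DM}.

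\end{document}
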